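\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}

\title{Near-Linear Mixing for Colorings of Sparse Random Graphs\\ with $O(d/\log d)$ Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the mixing time of the Glauber dynamics on the $k$-colorings of $G(n,d/n)$, for a large constant $d$. Efthymiou, Hayes, \v{S}tefankovi\v{c} and Vigoda (2018) proved the bound $O(n^{2+1/\log d})$ for $k\ge(1.763\ldots+\epsilon)d$. Li and Yang (2026) and Schiller (2026) lowered the number of colors to $(1+o_d(1))d$, with mixing time bounds that are still at least quadratic. We prove that for $k\ge100\,d/\log d$, with high probability over the graph, the dynamics mixes in $O(n^{1+d^{-1/3}})$ steps from every initial coloring. The exponent tends to the optimal value $1$, and the number of colors is within a constant factor of the shattering threshold. The proof derives a log-Sobolev inequality from a Bochner identity by studying a function that is extremal over a family of boundary conditions. Frozen vertices are handled by a version of local uniformity for Dirichlet forms.
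\end{abstract}

\section{Introduction}

How quickly can local moves produce a random solution of a random constraint satisfaction problem? Graph coloring is the standard test case for this question. Let $G=(V,E)$ have $n$ vertices, and let $\mu$ be the uniform distribution on its proper $k$-colorings. One step of the \emph{Glauber dynamics} picks a uniformly random vertex and gives it a uniformly random color among those absent from its neighborhood. The \emph{mixing time} $\Tmix(\delta)$ is the number of steps after which the chain is within variation distance $\delta$ of $\mu$, whatever the initial coloring.

For graphs of maximum degree $\Delta$, Jerrum \cite{Jerrum} proved polynomial mixing for $k>2\Delta$ and Vigoda \cite{Vigoda} for $k>11\Delta/6$. A recent preprint of Mizgerd \cite{Mizgerd} reaches $k\ge\Delta+2$. These results do not apply to $G(n,d/n)$ with a constant number of colors, because its maximum degree grows with $n$.

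The study of $G(n,d/n)$ began with Dyer, Flaxman, Frieze and Vigoda \cite{DFFV}. Mossel and Sly \cite{MS} showed that a constant $k=k(d)$ gives polynomial mixing, and Efthymiou \cite{Eft} that $k>5.5d$ does. Our starting point is the theorem of Efthymiou, Hayes, \v{S}tefankovi\v{c} and Vigoda \cite{EHSV}: for $k\ge(1.763\ldots+\epsilon)d$ and large $d$, the mixing time is $O(n^{2+1/\log d})$. Li and Yang \cite{LY} obtained polynomial mixing for $k\ge(1+\epsilon)d$. Schiller \cite{Schiller} obtained $n^{2+o_d(1)}$ for $d+d^{1/2+\epsilon}\le k=O(d)$.

The natural limit is much lower. Colorings can be found in polynomial time for $k\ge(1+\epsilon)d/\log d$ \cite{AM}, and below $d/\log d$ the set of colorings shatters into distant clusters \cite{ACO}. Galanis and Zhang \cite{GZ} recently gave a sampler for all $k\ge d/\log d$. It inserts the edges one at a time, has error $n^{-\omega(1)}$, and runs in expected time $n^{3/2+o_d(1)}$. It gives no bound for the Glauber dynamics.

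Our main result improves both the time and the number of colors in \cite{EHSV,LY,Schiller}.

\begin{theorem}\label{thm:main}
There is $d_0$ such that the following holds for every fixed $d\ge d_0$ and every fixed integer $k\ge100\,d/\log d$. With probability $1-o(1)$ over $G\sim G(n,d/n)$, the Glauber dynamics on the $k$-colorings of $G$ is ergodic and
\[
\Tmix(\delta)\le n^{1+d^{-1/3}}\log(1/\delta)\qquad\text{for all }0<\delta\le1/2 .
\]
\end{theorem}

The isolated vertices alone force $\Omega(n\log n)$ steps, so the exponent is optimal up to the term $d^{-1/3}$. To our knowledge no subquadratic bound was known even for $k=2d$. The sampler of \cite{GZ} needs fewer colors than ours, by a constant factor. On the other hand, given an initial coloring, the Glauber dynamics is faster and reaches any prescribed accuracy.

As in \cite{DFFV,MS,Eft,EHSV}, we place the high degree vertices deep inside tree-like blocks. On the remaining vertices we use a Bochner identity \cite{BCDP} together with the least adjacency eigenvalue. This eigenvalue was used for the hard-core model in \cite{CCCYZ,GJMPPS}. The Bochner inequality for colorings is due to Haqi (see \cite[Section 1.2.1]{Schiller}). The work closest to ours is that of Schiller \cite{Schiller}, who combined that inequality with a covariance bound inside blocks. His argument gives a spectral gap, and it needs many available colors at every low degree vertex in every coloring. We add two ingredients.

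The first deals with vertices that have few available colors, or are frozen altogether. For $k<d$ these can form large clusters. The local uniformity estimate of Dyer and Frieze \cite{DF} says that resampling a neighborhood frees many colors. We turn it into an inequality for Dirichlet forms, in which such a cluster is paid for by the moves next to it, while all other moves keep coefficient exactly one. The tool is a partition of unity, as in the IMS localization formula \cite{CFKS}.

The second ingredient gives a log-Sobolev inequality, which saves a factor $n$ over the spectral gap. The usual route \cite{CLV} needs estimates under all boundary conditions, and with so few colors some boundary conditions destroy ergodicity. Instead we maximize the defect in the inequality over functions and over a restricted family of boundary conditions, and then apply the resulting inequality to the discrete derivatives of the maximizer. Combining extremal functions with curvature goes back to Rothaus \cite{Rothaus}. Salez and Youssef \cite{SY} did this for Markov chains under a pointwise curvature bound, which we do not have.

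\medskip\noindent{\bf Outline of paper.}
Section~\ref{sec:blocks} constructs the blocks and reduces Theorem~\ref{thm:main} to a log-Sobolev inequality outside them. Section~\ref{sec:bochner} gives the Bochner inequality. Section~\ref{sec:unif} states local uniformity and carries out the extremal argument. The appendices contain the remaining proofs.

\medskip\noindent{\bf Notation.}
Logarithms are natural, $O(\cdot)$ hides absolute constants, $d$ is large, and $n$ is large in terms of $d$ and $k$. A vertex set is \emph{connected} if it induces a connected graph. $N(S)$ is the set of vertices with a neighbor in $S$. Functions on vertices are extended to sets by summation, as in $\deg(S)$. We write $\Ent(g)=\E[g\log g]-\E g\log\E g$. A subscript, as in $\Var_B$, means that all colors outside $B$ are fixed.

We use the tensorization of entropy and variance over product measures, the subadditivity $\Ent(\sum g_i)\le\sum\Ent(g_i)$, and the standard inequalities
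\begin{align}
\Ent(F^2)&\ge \E[F^2g]-\E[F^2]\log\E e^{g},\label{eq:E1}\\
\Var(F)&\le\Ent(F^2)\quad\text{for }F\ge0,\label{eq:E2}\\
\Ent(F^2)&\le O(\log 2j)\,\Var(F)\quad\text{for the uniform measure on $j$ points \cite{DSC}.}\label{eq:E3}
\end{align}

\section{Rapid mixing outside the blocks}\label{sec:blocks}

If $k>d$, we replace the parameter $d$ by $k$ and keep the edge probability. This only strengthens the conclusion. So from now on $G\sim G(n,p)$, where $np$ is a constant and
\[
d_0\le np\le d,\qquad 100\,d/\log d\le k\le d .
\]
Put
\[
\ell=\lceil d^{-1/2}\log n\rceil,\qquad L=d^{0.9},\qquad L'=d^{0.91},\qquad n_0=\lceil d^{-0.9}n\rceil .
\]
A \emph{palette} is a set of $\lfloor k/3\rfloor$ colors. Let $A$ be the adjacency matrix of the subgraph induced by the vertices of degree at most $2d$.

\begin{lemma}\label{lem:gnp}
With probability $1-o(1)$, the graph $G$ is $k$-colorable and has these properties.
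\begin{enumerate}
\item[(G1)] A connected set of at most $d^{0.1}\ell$ vertices contains at most one cycle.
\item[(G2)] In a connected set $S$, the degrees that exceed $2d$ sum to at most $40(|S|\log d+\log n)$.
\item[(G3)] $\|A-p\one\one^{\mathsf T}\|=O(\sqrt d)$.
\item[(G4)] For every palette $\Gamma$ and every map $\sigma:V\to[k]$, fewer than $n_0$ vertices $w$ of degree at most $2d$ have $|\Gamma\setminus\sigma(N(w))|<2L'$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:gnp} is proved in Appendix~\ref{app:gnp}. We fix a graph with these properties. By (G3), for every vector $y$ and every set $T$ of at most $2n_0$ vertices of degree at most $2d$,
\begin{equation}\label{eq:spec}
y^{\mathsf T}Ay\ge-O(\sqrt d)\|y\|^2,\qquad \|A\one_T\|^2=O(d^{1.1})|T|,\qquad \one_T^{\mathsf T}A\one_T=O(\sqrt d)|T| .
\end{equation}

A cycle is \emph{short} if its length is at most $\ell$. Let $H$ consist of the vertices of degree more than $2d$ and the vertices on short cycles. Define the weight $h(x)=\deg(x)/d$ if $\deg(x)>2d$, $h(x)=1$ for the other vertices of $H$, and $h(x)=0$ for $x\notin H$. Thus $\deg(x)\le2d+d\,h(x)$.

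\begin{definition}[Blocks]
A connected set $S$ is \emph{loaded} if $1000\,h(S)\ge|S|+3$. The \emph{core} $V_2$ is the union of all loaded sets, and $U=V\setminus V_2$. The \emph{leaves} $V_1$ are the vertices of $U$ with a neighbor in the core. The \emph{outer} vertices are $V_0=U\setminus V_1$. The \emph{blocks} are the components of $G[V_1\cup V_2]$.
\end{definition}

\begin{lemma}\label{lem:blocks}
The construction has the following properties.
\begin{enumerate}
\item[(B1)] Every connected $S$ has $h(S)\le2\ell+d^{-0.05}|S|$. If $S$ meets $U$, then $h(S)\le|S|/900$.
\item[(B2)] Balls of radius $O(\ell)$ have $d^{O(\ell)}$ vertices. Induced subgraphs of diameter $O(\ell)$ contain at most one cycle.
\item[(B3)] $H\subseteq V_2$, and each vertex of $U$ has at most one neighbor in $V_1\cup V_2$.
\item[(B4)] Each block has diameter $O(\ell)$. Its cycle, if it has one, lies in $H$.
\end{enumerate}
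\end{lemma}

The proof is in Appendix~\ref{app:blocks}. By (B3), a block is a component of the core with pendant leaves attached. Vertices of $U$ have degree at most $2d$ and lie on no triangle. Let $b\le d^{O(\ell)}$ be the largest size of a block.

An \emph{instance} consists of a set $W\subseteq V$ and lists $\Lambda_x\subseteq[k]$, $x\in V$, subject to two conditions: $G[W]$ has a proper list coloring, and some palette $\Gamma$ has $|\Gamma\setminus\Lambda_x|\le2d^{0.6}$ for all $x$. Expectations refer to the uniform measure on the set $\Omega$ of proper list colorings of $G[W]$. The \emph{full instance} has $W=V$ and all lists equal to $[k]$.

For $v\in W$ let $\Av_v(\sigma)=\Lambda_v\setminus\sigma(N(v)\cap W)$ be the set of available colors. For $c\in\Av_v(\sigma)\setminus\{\sigma_v\}$, the \emph{move} $(v,c)$ recolors $v$ with $c$ and produces $\sigma^{v,c}$. Let $\nabla_{v,c}f(\sigma)=f(\sigma^{v,c})-f(\sigma)$, or $0$ if the move is not allowed. For $X\subseteq V$ define
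\[
\D_X(f,g)=\frac12\,\E\sum_{v\in X\cap W}\sum_c\nabla_{v,c}f\,\nabla_{v,c}g,\qquad
\D_X(f)=\D_X(f,f)=\sum_{v\in X\cap W}\E\bigl[|\Av_v|\Var_vf\bigr].
\]
Write $\sigma_0$ for the restriction of $\sigma$ to $V_0\cap W$. A function is \emph{outer} if it depends only on $\sigma_0$.

\begin{theorem}\label{thm:outer}
In the full instance, every outer function $f$ satisfies $\Ent(f^2)\le9d^3(b+1)\,\D_{V_0}(f)$.
\end{theorem}

Theorem~\ref{thm:outer} is proved in Section~\ref{sec:extremal}. The comparison argument in Appendix~\ref{app:comp} extends it to all functions.

\begin{theorem}\label{thm:lsi}
In the full instance, every $f$ satisfies $\Ent(f^2)\le M\,\D_V(f)$, where $M=e^{O(d^{0.1}\ell)}=n^{O(d^{-0.4})}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g$ be the density, with respect to $\mu$, of the law of the chain at some time. Theorem~\ref{thm:lsi} for $\sqrt g$ and \eqref{eq:E2} give $\Ent(g)\le kM\sum_v\E\,\Ent_v(g)$. The density one step later is $\frac1n\sum_v\E_vg$. Its entropy is at most
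\[
\frac1n\sum_v\Ent(\E_vg)=\Ent(g)-\frac1n\sum_v\E\,\Ent_v(g)\le\Bigl(1-\frac1{knM}\Bigr)\Ent(g).
\]
The initial entropy is at most $n\log k$. By Pinsker's inequality the chain converges to $\mu$ from every start, and $\Tmix(\delta)\le\lceil knM\log(\delta^{-2}n\log k)\rceil$. This is at most the stated bound.
\end{proof}

\section{Analysis of the outer dynamics -- A Bochner inequality}\label{sec:bochner}

\subsection{Bad vertices and pinnings}

In any instance, define for every $w\in U$ the outer function
\[
a_w(\sigma)=|\Lambda_w\setminus\sigma(N(w)\cap V_0\cap W)| .
\]
We call $w$ \emph{bad} if $a_w<L$. By (B3), $|\Av_w|\ge a_w-1$ for $w\in U\cap W$. By (G4), applied to any extension of $\sigma$ to $V$,
\begin{equation}\label{eq:few}
|\{w\in U:a_w(\sigma)<L'\}|<n_0\qquad\text{for every }\sigma\in\Omega .
\end{equation}

A set $T\subseteq U$ is \emph{thin} if $|T|\le2n_0$ and every outer vertex has at most $d^{0.8}$ neighbors in $T$. We measure clusters of bad vertices using one of the following families $\mathcal S$. Each contains $\emptyset$ and comes with a number $\zeta$.
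\begin{itemize}
\item For $v\in V_0$, $\mathcal S_v$ consists of $\emptyset$ and the connected sets containing $v$. Here $\zeta=d^{-2}$.
\item $\mathcal S_*$ consists of the sets whose components all have at least $\log n$ vertices. Here $\zeta=n^{-9}$.
\end{itemize}
Let $\spn(T)=\min\{|S|:T\subseteq S\in\mathcal S\}$, which may be infinite, and let
\[
R(\sigma)=\max\{|T|:\ T\text{ is thin, all its vertices are bad, and }\spn(T)\le100|T|\}.
\]
We write $R_v$ or $R_*$ according to the family. Note that $R_v\ge1$ when $v$ is bad.

Next we describe the boundary conditions that we allow. For $P_0\subseteq V_0$, obtain $\cl(P_0)$ by repeatedly adding an outer vertex with at least $d^{0.6}$ neighbors in the current set. Then
\begin{equation}\label{eq:cl}
|\cl(P_0)|\le d\,|P_0| .
\end{equation}
This is trivial if $|P_0|\ge n/d$. If a smaller nonempty $P_0$ grew to size $2|P_0|$, the resulting set would span at least $d^{0.6}|P_0|$ edges, contrary to \eqref{eq:spec}.

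For $P=\cl(P)$, let $\bar P$ be the union of $P$ and the blocks adjacent to $P$. A \emph{pinning} is such a set $P$ with a coloring of $\bar P$ that extends to a proper coloring of $G$. It defines an instance with $W=V\setminus\bar P$, in which each vertex of $W$ loses the colors of its pinned neighbors, and $\Lambda_x=[k]$ for $x\notin W$. An outer vertex loses fewer than $d^{0.6}+1$ colors. The blocks inside $W$ have no pinned neighbors.

\subsection{The inequality}

Fix a pinning and an outer function $f$. For $v\in V_0\cap W$ write $x_{v,c}=\nabla_{v,c}f$ and $|x_v|^2=\sum_cx_{v,c}^2$. Put
\[
\Xi=\sum_{v,c}x_{v,c},\qquad \mathcal Lf=-\E[\Xi\mid\sigma_0].
\]
Then $\E[g\,\mathcal Lf]=\D_{V_0}(f,g)$ for every outer $g$. The blocks enter only through the next lemma, which is proved in Appendix~\ref{app:decay}.

\begin{lemma}\label{lem:var}
$\displaystyle\Var(\Xi\mid\sigma_0)\le\sum_{v\in V_0\cap W}(d^{0.85}+d^{1.2}R_v)\,\E\bigl[|x_v|^2\mid\sigma_0\bigr]$.
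\end{lemma}

Consider the triples $m=(v,a,c)$ with $v\in V_0\cap W$ and $a\ne c$ for which
\[
\Omega_m=\{\sigma\in\Omega:\sigma_v=a,\ c\in\Av_v(\sigma)\}
\]
is nonempty. We identify $\Omega_m$ with the colorings of the instance obtained by removing $v$ from $W$ and deleting $a,c$ from the lists of the neighbors of $v$. Let $R_m$ be the function $R_v$ of that instance. Let $\D^m_X$ be its Dirichlet form, multiplied by $\Pr[\Omega_m]$. A vertex that is bad in $\sigma$ or in $\sigma^{v,c}$ is bad in the new instance. Hence
\begin{equation}\label{eq:Rm}
\max\{R_v(\sigma),R_v(\sigma^{v,c})\}\le R_m(\sigma)\qquad\text{for }\sigma\in\Omega_m .
\end{equation}
Define $F_m(\sigma)=\max\{f(\sigma)-f(\sigma^{v,c}),0\}$ on $\Omega_m$, and $F_m=0$ elsewhere. Then $\sum_m\E F_m^2=\D_{V_0}(f)$.

\begin{proposition}\label{prop:bochner}
$\displaystyle\E(\mathcal Lf)^2\ge\sum_m\Bigl(\D^m_{V_0}(F_m)-d^{1.3}\,\E[R_mF_m^2]\Bigr)+\frac L2\,\D_{V_0}(f)$.
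\end{proposition}

\begin{proof}
We have $\E(\mathcal Lf)^2=\E\,\Xi^2-\E\,\Var(\Xi\mid\sigma_0)$. Expand $\Xi^2$ over ordered pairs of allowed moves. There are three kinds of pairs.

Pairs at the same vertex $v$ contribute $\E[|\Av_v|^2\Var_vf]=\frac12\E[|\Av_v|\,|x_v|^2]$. The sum over $v$ equals $\sum_m\E[|\Av_v|F_m^2]$, and $|\Av_v|\ge(L-1)(1-R_m)$ on $\Omega_m$.

Pairs that give the same color to adjacent vertices contribute $\E\sum_c\sum_{u,v}A_{uv}x_{u,c}x_{v,c}$. By \eqref{eq:spec} this is at least $-O(\sqrt d)\,\D_{V_0}(f)$.

Every other pair commutes and spans a square of four proper colorings. Let $f_{00},f_{10},f_{01},f_{11}$ be the values of $f$ on the square. The products of the two increments at the four corners sum to $(f_{11}-f_{10}-f_{01}+f_{00})^2$. Hence these pairs contribute $\frac12\sum_m\D^m_{V_0}(x_{v,c})$. Under $\sigma\mapsto\sigma^{v,c}$, the functions $F_{(v,a,c)}$ and $F_{(v,c,a)}$ are the negative and positive parts of $x_{v,c}$ on $\Omega_{(v,a,c)}$. The Dirichlet form of a function is at least the sum of the forms of its two parts. So the contribution is at least $\sum_m\D^m_{V_0}(F_m)$.

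Finally, Lemma~\ref{lem:var} and \eqref{eq:Rm} give $\E\,\Var(\Xi\mid\sigma_0)\le2\sum_m\E[(d^{0.85}+d^{1.2}R_m)F_m^2]$. The four bounds together prove the proposition.
\end{proof}

\section{Using uniformity -- The log-Sobolev inequality}\label{sec:unif}

The next theorem pays for the terms $R_m$ in Proposition~\ref{prop:bochner}. Its proof is in Appendix~\ref{app:unif}.

\begin{theorem}[Local uniformity]\label{thm:unif}
Fix an instance and one of the families $\mathcal S$. There are outer functions $\chi_T\ge0$, indexed by the thin sets, such that $\sum_T\chi_T^2=1$ and the following holds. For every $F:\Omega\to[0,\infty)$, with $F_T=F\chi_T$,
\[
\D_{V_0}(F)\ge\sum_T\Bigl(\D_{V_0\setminus N(T)}(F_T)+|T|\,\E F_T^2\Bigr)+d^{1.4}\,\E[RF^2]-d^2\zeta\,\E F^2 .
\]
\end{theorem}

\subsection{Ergodicity and the cost of pinning}

\begin{corollary}\label{cor:half}
In any instance, let $\Omega'\subseteq\Omega$ be nonempty and closed under moves at outer vertices. Then $\Pr[\sigma_v=c\mid\Omega']\le1/2$ for all $v\in V_0\cap W$ and all $c$.
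\end{corollary}

\begin{proof}
Theorem~\ref{thm:unif} with $F=\one_{\Omega'}$ and $\mathcal S_v$ gives $\Pr[v\text{ is bad}\mid\Omega']\le d^{-1.4}$. The other colors determine whether $v$ is bad. If it is not, then given those colors $\sigma_v$ is uniform on at least $L-1$ values.
\end{proof}

\begin{lemma}\label{lem:erg}
Under any pinning, an outer function $f$ with $\D_{V_0}(f)=0$ is constant.
\end{lemma}

\begin{proof}
Take disjoint palettes $\Gamma_1,\Gamma_2,\Gamma_3$ and nonempty level sets $\Omega_1,\Omega_2$ of $f$. For $i=1,2$, delete the colors outside $\Gamma_i$ from the lists of $V_0\cap W$, one at a time. By Corollary~\ref{cor:half}, some coloring in $\Omega_i$ survives each deletion. So $\Omega_i$ contains a coloring that uses only $\Gamma_i$ on $V_0\cap W$.

The blocks are $3$-colorable and have full lists. Give them one fixed proper coloring from $\Gamma_3$ in both colorings, which does not change $f$. Now recolor the outer vertices one by one, from the first coloring to the second. Every step is an allowed move, so $\Omega_1=\Omega_2$.
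\end{proof}

Put $\Upsilon=3d(b+1)$.

\begin{lemma}\label{lem:cost}
Fix a pinning on $P$, and let $P'=\cl(P')\supseteq P$ and $Q=\bar P'\setminus\bar P$. Every coloring of $Q$ with positive probability has probability at least $e^{-\Upsilon|P'\setminus P|}$.
\end{lemma}

\begin{proof}
Removing $Q$ from $W$, with the lists unchanged, leaves at least $k^{-|Q|}|\Omega|$ colorings. There are at most $2d|Q|$ edges from $Q$ to $W\setminus Q$, and they all end at outer vertices. Delete the colors that these edges forbid, one at a time. Every intermediate stage is an instance, so by Corollary~\ref{cor:half} each deletion keeps at least half of the colorings. The probability is therefore at least $k^{-|Q|}2^{-2d|Q|}\ge e^{-3d|Q|}$. By (B3), $|Q|\le(b+1)|P'\setminus P|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:outer}}\label{sec:extremal}

Let $\alpha=1/(3d^2\Upsilon)$. For $P=\cl(P)$ define
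\[
r(P)=\min\{|P_0|:\cl(P_0)=P\},\qquad\Theta(P)=\Upsilon\,\bigl(d\,r(P)-|P|\bigr).
\]
Then $\Theta(\emptyset)=0$, and $\Theta\ge0$ by \eqref{eq:cl}. Let $J^*$ be the maximum of
\[
\Ent(f^2)-\alpha^{-1}\D_{V_0}(f)-\Theta(P)
\]
over all pinnings and all outer functions $f$ with $\E f^2=1$. It suffices to prove $J^*\le0$.

Fix a maximizing pinning, on $P$, and a maximizing $f$. Replacing $f$ by $|f|$, we may assume $f\ge0$. Let $J=J^*+\Theta(P)=\Ent(f^2)-\alpha^{-1}\D_{V_0}(f)$. We bound $\E(\mathcal Lf)^2$ from both sides.

\medskip\noindent{\bf Upper bound.}
The function $t\mapsto t^2\log t^2$ is continuously differentiable on $\mathbb R$. So the Lagrange condition holds, and it reads $\mathcal Lf=\alpha(f\log f^2-Jf)$. (The multiplier is found by pairing with $f$.) Thus
\[
\E(\mathcal Lf)^2=\alpha\,\D_{V_0}(f,f\log f^2)-\alpha J\,\D_{V_0}(f).
\]
For $s>t\ge0$ we have $t\log(s/t)\le s-t$, and so $(s-t)(s\log s^2-t\log t^2)\le(s-t)^2(\log s^2+2)$. Hence $\D_{V_0}(f,f\log f^2)\le\sum_m\E[F_m^2(\log f^2+2)]$. Since $\E f^2=1$, \eqref{eq:E1} gives $\E[F_m^2\log f^2]\le\Ent(F_m^2)$. Therefore
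\begin{equation}\label{eq:upper}
\E(\mathcal Lf)^2\le\alpha\sum_m\bigl(\Ent(F_m^2)-J\,\E F_m^2\bigr)+2\alpha\,\D_{V_0}(f).
\end{equation}

\medskip\noindent{\bf A consequence of maximality.}
Let $K\subseteq V_0$, and let $F$ depend only on the colors of outer vertices and of blocks adjacent to $K$. We claim that
\begin{equation}\label{eq:max}
\alpha^{-1}\D_{V_0\setminus K}(F)\ge\Ent(F^2)-(J+\Upsilon d|K|)\,\E F^2 .
\end{equation}
Let $P'=\cl(P\cup K)$ and $Q=\bar P'\setminus\bar P$. Each value of $\sigma_Q$ gives a pinning on $P'$ under which $F$ is outer. By the definition of $J^*$,
\[
\E\,\Ent(F^2\mid\sigma_Q)\le\alpha^{-1}\D_{V_0\setminus K}(F)+(J^*+\Theta(P'))\,\E F^2 .
\]
By Lemma~\ref{lem:cost}, $\E[F^2\mid\sigma_Q]\le e^{\Upsilon|P'\setminus P|}\E F^2$, so $\Ent(\E[F^2\mid\sigma_Q])\le\Upsilon|P'\setminus P|\,\E F^2$. These two entropies add up to $\Ent(F^2)$. Since $r(P')\le r(P)+|K|$,
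\[
\Theta(P')+\Upsilon|P'\setminus P|=\Upsilon\bigl(d\,r(P')-|P|\bigr)\le\Theta(P)+\Upsilon d|K| .
\]
This proves \eqref{eq:max}.

\medskip\noindent{\bf Lower bound.}
For $m=(v,a,c)$, apply Theorem~\ref{thm:unif} to $F_m$ in the instance $\Omega_m$, with the family $\mathcal S_v$. Extend the resulting functions $F_{m,T}$ by zero to $\Omega$. Let $K=V_0\cap(\{v\}\cup N(v)\cup N(T))$, so that $|K|\le3d(|T|+1)$. Membership in $\Omega_m$ depends only on the colors of $v$ and its neighbors. Hence \eqref{eq:max} applies to $F_{m,T}$, and moves at $V_0\setminus K$ neither enter nor leave $\Omega_m$. By the choice of $\alpha$,
\[
\D^m_{V_0\setminus N(T)}(F_{m,T})\ge\D_{V_0\setminus K}(F_{m,T})\ge\alpha\bigl(\Ent(F_{m,T}^2)-J\,\E F_{m,T}^2\bigr)-(|T|+1)\,\E F_{m,T}^2 .
\]
Insert this in Theorem~\ref{thm:unif}, and use $\sum_TF_{m,T}^2=F_m^2$ and the subadditivity of entropy. We get
\[
\D^m_{V_0}(F_m)-d^{1.4}\,\E[R_mF_m^2]\ge\alpha\bigl(\Ent(F_m^2)-J\,\E F_m^2\bigr)-2\,\E F_m^2 .
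\]
Proposition~\ref{prop:bochner} now gives
\begin{equation}\label{eq:lower}
\E(\mathcal Lf)^2\ge\alpha\sum_m\bigl(\Ent(F_m^2)-J\,\E F_m^2\bigr)+(L/2-2)\,\D_{V_0}(f).
\end{equation}

The sums in \eqref{eq:upper} and \eqref{eq:lower} cancel, so $\D_{V_0}(f)=0$. By Lemma~\ref{lem:erg}, $f$ is constant. Hence $J=0$ and $J^*=-\Theta(P)\le0$. \qed

\section{Conclusions}

With $O(d/\log d)$ colors, the Glauber dynamics on $G(n,d/n)$ mixes in $n^{1+o_d(1)}$ steps from every start. Two gaps remain. We did not optimize the constant $100$, but our argument cannot bring it down to $1$, because Proposition~\ref{prop:bochner} needs a typical vertex to have more than $\sqrt d$ available colors. Also, the factor $n^{d^{-1/3}}$ comes from the blocks. We do not prove a bound of $n^{1+o(1)}$ for fixed $d$, which is known for the hard-core model in the uniqueness region \cite{EF}.

\appendix

\section{Structure of the blocks: Proof of Lemma~\ref{lem:blocks}}\label{app:blocks}

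\noindent{\bf (B1).}
By (G1), distinct short cycles are at distance more than $d^{0.1}\ell/2$. A connected set that meets $j\ge2$ of them therefore has at least $jd^{0.1}\ell/4$ vertices. So a connected $S$ has at most $\ell+4d^{-0.1}|S|$ vertices on short cycles. Together with (G2) this gives the first bound. If $S$ meets no short cycle, the term $2\ell$ can be replaced by $40d^{-1}\log n$. In particular, for connected $S$,
\begin{equation}\label{eq:dense}
|S|=O(h(S))\ \Longrightarrow\ |S|=O(\ell),\text{ and }|S|=O(d^{-1}\log n)\text{ if $S$ meets no short cycle.}
\end{equation}
A connected set that meets $U$ is not loaded. Its weight is $0$ or at least $1$, so $h(S)\le|S|/900$.

\medskip\noindent{\bf (B2).}
Simple random walk from $x_0$ follows a given path $x_0\ldots x_j$ with probability $\prod_{i<j}\deg(x_i)^{-1}$, and $\deg(x)\le2d\,e^{h(x)/2}$. Hence
\begin{equation}\label{eq:paths}
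\text{at most $(2d)^je^{t/2}$ paths $x_0\ldots x_j$ from $x_0$ have $h(\{x_0,\ldots,x_{j-1}\})\le t$.}
\end{equation}
With (B1) this bounds the balls. If a subgraph of diameter $O(\ell)$ has two cycles, take a breadth-first tree and two further edges. The tree paths from their ends to the root form a set that violates (G1).

\medskip\noindent{\bf (B3).}
Each vertex of $H$ is a loaded set by itself. Suppose that $x\in U$ has two neighbors $y_1,y_2\in V_1\cup V_2$. Choose a loaded set $S_i$ that contains $y_i$ or a neighbor of $y_i$. Then $x\notin S_i$, and $S=S_1\cup S_2\cup\{y_1,y_2,x\}$ is connected. If $S_1$ and $S_2$ are disjoint, then $S$ is loaded, contrary to $x\in U$.

Otherwise $S$ contains a cycle through $x$, which is not short because $x\notin H$. Also $|S|\le2000\,h(S)$, so $|S|=O(\ell)$ by \eqref{eq:dense}. By (G1), $S$ meets no short cycle. Then \eqref{eq:dense} gives $|S|\le\ell$, so the cycle through $x$ is short, a contradiction.

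\medskip\noindent{\bf (B4).}
Let $P$ be a shortest path inside a component of the core. Choose a loaded set through each vertex of $P$, and from these select disjoint sets $S_1,S_2,\ldots$ greedily, in order of decreasing size. Every vertex of $P$ is within distance $|S_i|-1$ of some $S_i$ in the component. Since $P$ is shortest, each $S_i$ accounts for at most $3|S_i|$ vertices of $P$. So the connected set $S=P\cup\bigcup_iS_i$ has $|S|\le4\sum_i|S_i|\le4000\,h(S)$.

By \eqref{eq:dense} the component has diameter $O(\ell)$, and so at most one cycle. If it meets a short cycle, it contains that cycle. If not, its diameter is $O(d^{-1}\log n)$. A shortest cycle in it would then be short, so it is a tree. \qed

\section{Local Uniformity: Proof of Theorem~\ref{thm:unif}}\label{app:unif}

\subsection{One neighborhood}

\begin{lemma}\label{lem:star}
Let $w\in U$ and $N_w\subseteq N(w)\cap V_0\cap W$. Let $z_w(\sigma)$ count the vertices of $N(w)\cap V_0\cap W$ that are bad or lie outside $N_w$. Then for every $F$,
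\[
\D_{N_w}(F)\ge d^{1.75}\,\E\bigl[F^2\bigl(0.9-\one\{a_w\ge L'\}-100z_w/k\bigr)\bigr].
\]
\end{lemma}

\begin{proof}
The set $N_w$ is independent. So the colors outside $N_w$ determine which vertices of $N_w$ are bad. Condition on the colors outside $N_w$ and on the colors of these bad vertices. It suffices to prove the inequality under this conditioning, and we may assume $z_w\le k/100$. The remaining vertices $u\in N_w$ have independent colors, each uniform on at least $L-1$ values. Thus $\prod_c(1-\Pr[\sigma_u=c])\ge e^{-1.01}$ for each of them.

At least $0.32k$ colors of $\Lambda_w$ are absent from the $z_w$ fixed outer neighbors. The arithmetic-geometric mean inequality over these colors gives
\[
\E a_w\ge0.32k\exp\Bigl(-\frac{2.02\,d}{0.32\,k}\Bigr)\ge d^{0.93}.
\]
Each of the at most $2d$ free colors changes $a_w$ by at most one. By the bounded differences inequality, $\Pr[a_w<L']\le e^{-\lambda}$ with $\lambda=d^{0.86}/4$. Now \eqref{eq:E1} with $g=\lambda\one\{a_w<L'\}$ gives
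\[
\Ent(F^2)\ge\lambda\,\E\bigl[F^2(\one\{a_w<L'\}-0.1)\bigr].
\]
By tensorization and \eqref{eq:E3}, the Dirichlet form of the free vertices is at least $L\,\Ent(F^2)/O(\log d)\ge d^{1.75}\Ent(F^2)/\lambda$.
\end{proof}

\subsection{A thin set}

For thin $T$, let $\gamma_T(\sigma)$ count the $w\in T$ with $a_w\ge L'$. Let $X_T(\sigma)$ count the bad vertices $u\in N(T)\setminus T$ for which $T\cup\{u\}$ is thin.

\begin{lemma}\label{lem:thin}
For every thin $T$ and every $F$, \ $\D_{V_0\cap N(T)}(F)\ge d^{1.55}\,\E[F^2(0.8|T|-2\gamma_T-X_T)]$.
\end{lemma}

\begin{proof}
If $|T|=2n_0$, then $\gamma_T\ge|T|/2$ by \eqref{eq:few}, and there is nothing to prove. So let $|T|<2n_0$. Let $Y$ be the set of outer vertices with more than $d^{0.8}-1$ neighbors in $T$. By \eqref{eq:spec}, $|Y|=O(d^{-0.5})|T|$.

For $w\in T$, let $N_w$ consist of the $u\in N(w)\cap V_0\cap W$ that are not in $T$, have at most $d^{0.2}$ neighbors in $T$, and have no neighbor in $Y$. By \eqref{eq:spec}, the number of pairs $(w,u)$ excluded by these three conditions is at most
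\[
\one_T^{\mathsf T}A\one_T+d^{-0.2}\|A\one_T\|^2+\|A\one_T\|\,\|A\one_Y\|=O(d^{0.9})|T| .
\]
For $u\in N_w$ the set $T\cup\{u\}$ is thin. Hence
\[
\sum_{w\in T}z_w\le O(d^{0.9})|T|+d^{0.2}X_T\le\frac{k}{100}\,(0.1|T|+X_T).
\]
Sum Lemma~\ref{lem:star} over $w\in T$. Each vertex lies in at most $d^{0.2}$ of the sets $N_w$, which gives the claim.
\end{proof}

\subsection{The partition of unity}

We first show that
\begin{equation}\label{eq:prior}
\sum_{T\ne\emptyset}d^{-5\spn(T)}\le\sum_{\emptyset\ne S\in\mathcal S}(2d^{-5})^{|S|}\le\zeta .
\end{equation}
By (B1), a connected set $S$ of size $j$ has $\deg(S)\le3dj$ if it meets $U$ or if $j\ge\log n$. At most $(3ed)^j$ such sets contain a given vertex. Indeed, a breadth-first search of $S$ inspects at most $3dj$ edges, and $S$ is determined by which $j-1$ inspections add a vertex. So for $\mathcal S_v$ the sum is at most $\sum_{j\ge1}(6ed^{-4})^j\le d^{-2}$. For $\mathcal S_*$ it is at most $\exp\bigl(n\sum_{j\ge\log n}(6ed^{-4})^j\bigr)-1\le n^{-9}$.

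Let $\beta=d^{-0.8}$, so that $\beta L=d^{0.1}$. For thin $T$ define
\[
\varphi_T=\beta\sum_{w\in T}\min\{L,\,2L-a_w\},\qquad \Phi_T=d^{-5\spn(T)}e^{\varphi_T},\qquad\Phi=\sum_T\Phi_T,\qquad\chi_T=\sqrt{\Phi_T/\Phi}.
\]
For fixed $\sigma$, let $\langle\cdot\rangle$ denote the average over $T$ with weights $\chi_T^2$, and put $s=\langle|T|\rangle$. By \eqref{eq:prior}, $\langle e^{-\varphi_T}\rangle\le(1+\zeta)/\Phi$. Jensen's inequality then gives
\[
\log\Phi\le\zeta+\langle\varphi_T\rangle\le\zeta+\beta Ls-\tfrac12\beta L'\langle\gamma_T\rangle .
\]
The set that attains $R$ shows that $\log\Phi\ge(\beta L-500\log d)R\ge\beta LR/2\ge0$. Therefore
\begin{equation}\label{eq:s}
s\ge R/2-\zeta,\qquad\langle\gamma_T\rangle\le2d^{-0.01}s+\zeta .
\end{equation}
If $u$ is counted by $X_T$, then $\spn(T\cup\{u\})\le\spn(T)+1$, so $\Phi_{T\cup\{u\}}\ge d^{-5}e^{\beta L}\Phi_T$. A set $T'$ arises as $T\cup\{u\}$ in at most $|T'|$ ways. Hence $\langle X_T\rangle\le d^5e^{-\beta L}s$. Applying Lemma~\ref{lem:thin} to each $F_T$ and summing, we obtain
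\begin{equation}\label{eq:gain}
\sum_T\D_{V_0\cap N(T)}(F_T)\ge d^{1.55}\,\E[F^2(0.7s-2\zeta)] .
\end{equation}

It remains to bound the cost of splitting $F$. Consider a move at an outer vertex $u$, and mark the values after the move by a prime. Let $\Delta_T=\varphi_T'-\varphi_T$. The move changes $a_w$ only for $w\in N(u)$, and by at most one. So $|\Delta_T|\le\beta(A\one_T)_u\le1$. Moreover
\[
\sum_T\chi_T\chi_T'\cosh(\Delta_T/2)=\frac{\Phi+\Phi'}{2\sqrt{\Phi\Phi'}}\ge1 .
\]
Since $F\ge0$ and $\cosh t-1\le t^2$ for $|t|\le1$,
\begin{align*}
\sum_T(F_T-F_T')^2&=(F-F')^2+2FF'\Bigl(1-\sum_T\chi_T\chi_T'\Bigr)\\
&\le(F-F')^2+\frac14\sum_T\bigl(F_T^2+(F_T')^2\bigr)\Delta_T^2 .
\end{align*}
Sum over all moves, and use $k\beta^2\|A\one_T\|^2=O(d^{0.5})|T|$. This gives
\[
\sum_T\D_{V_0}(F_T)\le\D_{V_0}(F)+O(d^{0.5})\,\E[sF^2].
\]
Together with \eqref{eq:gain},
\[
\D_{V_0}(F)\ge\sum_T\D_{V_0\setminus N(T)}(F_T)+d^{1.5}\,\E[sF^2]-2d^{1.55}\zeta\,\E F^2 .
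\]
Finally $\E[sF^2]=\sum_T|T|\,\E F_T^2$, and $d^{1.5}s\ge s+d^{1.4}(R-2\zeta)$ by \eqref{eq:s}. \qed

\section{Correlation decay in a block: Proof of Lemma~\ref{lem:var}}\label{app:decay}

Let $\eta=2/L$. We begin with two facts that are used again in Appendix~\ref{app:comp}.

The \emph{$3$-closure} of a set of \emph{seeds} is obtained by repeatedly adding a vertex with at least three neighbors in the current set. In a graph with at most one cycle, every set spans at most as many edges as it has vertices. Each added vertex brings three new edges. So in such a graph
\begin{equation}\label{eq:seeds}
\text{seeds form at least $2/3$ of each component of the $3$-closure.}
\end{equation}

\begin{lemma}\label{lem:marg}
Consider a uniformly random list coloring of a graph, with lists in $[k]$. Suppose that some vertices, none of them on a cycle, are called \emph{light}, and that each light vertex $x$ satisfies one of the following, with degrees taken in this graph:
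\begin{enumerate}
\item[(i)] its list has at least $\deg(x)+L/2$ colors;
\item[(ii)] its list has at least $k-2$ colors, $\deg(x)\le2d$, and at most two of its neighbors are not light.
\end{enumerate}
Then $\Pr[\sigma_x=c]\le\eta$ for every light $x$ and every $c$.
\end{lemma}

\begin{proof}
The hypotheses pass to subgraphs, so we use induction on the number of vertices. Case (i) is immediate. In case (ii), the neighbors $y$ of $x$ lie in different components once $x$ is deleted. Let $\nu_y$ be their marginals there. On the list of $x$, $\Pr[\sigma_x=c]$ is proportional to $\prod_y(1-\nu_y(c))\le1$. Choose $k-4$ colors of the list that have $\nu_y(c)\le1/2$ for every neighbor $y$ that is not light. For light $y$, induction gives $1-\nu_y(c)\ge e^{-2\nu_y(c)}$. By convexity, the products for the chosen colors sum to at least $\frac14(k-4)e^{-4d/(k-4)}\ge L$.
\end{proof}

For the rest of this appendix we condition on $\sigma_0$. The blocks are then independent. Core vertices have full lists, and a leaf $u$ has a list of size $a_u$.

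\medskip\noindent{\bf Reduction to a sum over leaves.}
If an outer vertex $w$ has no neighbor in an unpinned block, then $x_{w,c}$ is constant. Otherwise it has exactly one, a leaf $u$, and $x_{w,c}=\tilde x_{w,c}\one\{\sigma_u\ne c\}$ for a constant $\tilde x_{w,c}$. So $\Xi$ is a constant minus $\sum_u\psi_u(\sigma_u)$, where $\psi_u(c)=\sum_{w\in N(u)\cap V_0}\tilde x_{w,c}$. Let $p_u=\max_c\Pr[\sigma_u=c]$. By Cauchy--Schwarz,
\begin{equation}\label{eq:psi}
\Var\,\psi_u(\sigma_u)\le2\sum_c\Pr[\sigma_u=c]\Pr[\sigma_u\ne c]\,\psi_u(c)^2\le p_uq_u,\qquad q_u:=4d\sum_{w\in N(u)\cap V_0}\E|x_w|^2 .
\end{equation}
It suffices to treat one block $B$.

\medskip\noindent{\bf Weak edges.}
Take as seeds the vertices of $H\cap B$ and the core vertices of $B$ adjacent to a bad leaf. Let $Z$ be their $3$-closure in $B$, which lies in the core. Call a vertex of $B$ light if it is neither in $Z$ nor a bad leaf. By (B4), Lemma~\ref{lem:marg} applies to $B$ and its subgraphs. Call an edge \emph{weak} if both its ends are light. Weak edges are bridges of $B$.

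The colors at the ends of a weak edge have joint law proportional to $\nu(a)\nu'(c)\one\{a\ne c\}$, where $\nu,\nu'\le\eta$ are the marginals with the edge deleted. Let $\phi,\phi'$ have mean $0$ and variance $1$ under $\nu,\nu'$ respectively. Under the joint law, $|\E\phi\phi'|$, $|\E\phi|$ and $|\E\phi'|$ are at most $\eta/(1-\eta)$, and both variances are at least $1-\eta$. So the maximal correlation across a weak edge is at most $\rho=2\eta$.

Contract the edges that are not weak. The result is a tree. We call its nodes \emph{classes} and write $D$ for its metric. Maximal correlation is submultiplicative along a Markov chain, so functions of $\sigma_u$ and $\sigma_{u'}$ have correlation at most $\rho^{D(u,u')}$. Root the tree at a class containing a core vertex, and write $u\preceq y$ if the leaf $u$ lies in or below the class $y$. Put
\[
\theta=d^{-1.5},\qquad\kappa=\rho^2/\theta=16d^{-0.3},\qquad M_y=\sum_{u\preceq y}\theta^{D(y,u)}p_u .
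\]
Assign each pair of leaves to its lowest common ancestor, and use \eqref{eq:psi} and Cauchy--Schwarz:
\begin{equation}\label{eq:tree}
\Var\sum_{u}\psi_u(\sigma_u)\le\sum_y\Bigl(\sum_{u\preceq y}\rho^{D(y,u)}\sqrt{p_uq_u}\Bigr)^2\le\sum_uq_u\sum_{y\succeq u}\kappa^{D(y,u)}M_y .
\end{equation}

Fix a leaf $u$ and an outer neighbor $w$ of $u$. We show below that
\begin{enumerate}
\item[(a)] $M_y=O(d^{0.1})\,(R_w+D(y,u)+1)$ for every $y\succeq u$;
\item[(b)] if $R_w=0$, then the edge of $B$ at $u$ is weak.
\end{enumerate}
If that edge is weak, the class of $u$ is $\{u\}$ and $M_{\{u\}}=p_u\le\eta$. So the coefficient of $\E|x_w|^2$ in \eqref{eq:tree} is at most $4d(\eta+O(d^{0.1}\kappa))=O(d^{0.8})$ when $R_w=0$. It is $O(d^{1.1})R_w$ when $R_w\ge1$. This proves Lemma~\ref{lem:var}.

\medskip\noindent{\bf Proof of (a) and (b).}
We may assume that $y$ contains a core vertex, since otherwise $y=\{u\}$. Write $D=D(y,u)$. Let $P$ be a path in the core from the core neighbor of $u$ to a vertex of $y$. Put $\omega=20(h+\one_Z)$. Among the connected sets $S$ with $P\subseteq S\subseteq B\cap V_2$, choose one that maximizes $\omega(S)-|S|$. Let $T$ be the set of bad leaves adjacent to $S$.

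By maximality, $S\cap Z$ is a union of components of $Z$. So $|S\cap Z|\le\frac32(h(S)+|T|)$ by \eqref{eq:seeds}. By (B1) for $S\cup\{u\}$, $h(S)\le|S|/450$. Hence $\omega(S)\le|S|/9+30|T|$. The path $P$ has at most $D$ weak edges, and its other edges meet $Z$. So $|S|-\omega(S)\le|P|-\omega(P)\le D+1$, and
\begin{equation}\label{eq:S}
|S|\le2(D+1)+34|T| .
\end{equation}
The set $T$ is thin by (B3) and \eqref{eq:few}. It lies in the connected set $S\cup T\cup\{u,w\}$. So if $|T|\ge D+1$, then $|T|\le R_w$ by \eqref{eq:S}. In all cases $|T|\le R_w+D$.

Suppose that the edge at $u$ is not weak. Then the core neighbor of $u$ is in $Z$. Take $y$ to be the class of $u$, so that $D=0$. If $T$ were empty, \eqref{eq:S} would give $|S|\le2$, then $h(S)=0$, and then $S\cap Z=\emptyset$, which is false. So $R_w\ge|T|\ge1$. This proves (b).

The leaves adjacent to $S$ contribute at most $|T|+\eta\deg(S)$ to $M_y$. For any other leaf $u'$, take a path to $u'$ from the end of $P$ in $y$. Let $z_1\ldots z_ju'$ be its part after the last visit to $S$. By maximality, $\omega(\{z_1,\ldots,z_j\})\le j$. So at least $0.9j$ of the $j$ edges of this part are weak. If $j<20$, then $z_j\notin Z$, so $u'$ is light and $p_{u'}\le\eta$. By \eqref{eq:paths}, there are at most $(3d)^j$ such paths for given $z_1$ and $j$. Each $z_1$ therefore contributes at most
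\[
\eta\sum_{1\le j<20}(3d\theta^{0.9})^j+\sum_{j\ge20}(3d\theta^{0.9})^j\le\eta .
\]
Thus $M_y\le|T|+2\eta\deg(S)\le|T|+6d\eta|S|$. With \eqref{eq:S} this proves (a). \qed

\section{Proof of Lemma~\ref{lem:gnp}}\label{app:gnp}

For large $d$, the chromatic number of $G(n,d/n)$ is at most $d/\log d$ with probability $1-o(1)$ \cite{Luczak}. Since $p\le d/n$, the same holds for $G$.

\medskip\noindent{\bf (G1).}
The expected number of trees on $j$ vertices with two further edges is at most $\binom njj^{j+2}p^{j+1}\le j^2d(ed)^j/n$. The sum over $j\le d^{0.1}\ell$ is $o(1)$.

\medskip\noindent{\bf (G2).}
The expected number of trees on $j$ vertices is at most $n(ed)^j$. Condition on the presence of one of them, and choose a subset $S_1$ of its vertices. Let $t=\max\{2d|S_1|,\,40(j\log d+\log n)\}$. Let $Y$ be the contribution of non-tree edges to $\deg(S_1)$. Each edge contributes at most $2$, so
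\[
\E e^{Y/4}\le\exp\bigl(d|S_1|(e^{1/2}-1)/2\bigr)\le e^{t/6}.
\]
Hence $\Pr[\deg(S_1)\ge t]\le\Pr[Y\ge t-2j]\le e^{j/2-t/12}\le e^{j/2}d^{-3j}n^{-3}$. A violation of (G2) gives such an event, with $S_1$ the set of high degree vertices of $S$. A union bound over $j$, the trees and the $2^j$ subsets gives $o(1)$.

\medskip\noindent{\bf (G3).}
We use the following case of \cite[Theorem 1.1]{LLV}. With probability at least $1-1/n$, if one deletes the edges at any set of at most $10/p$ vertices of $G(n,p)$, and the resulting graph has maximum degree $d'$, then its adjacency matrix is within $O(\sqrt{np}+\sqrt{d'})$ in operator norm of $p(\one\one^{\mathsf T}-I)$. The empirical degree distribution converges in probability to the Poisson law with mean $np\le d$. So with probability $1-o(1)$ at most $n/d$ vertices have degree above $2d$. Delete their edges and pass to the principal submatrix on the other vertices.

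\medskip\noindent{\bf (G4).}
Suppose that (G3) holds and that a set $S$ of $n_0$ vertices violates (G4) for $\Gamma$ and $\sigma$. By \eqref{eq:spec}, $S$ spans $O(\sqrt d)n_0$ edges. So
\[
X=\sum_{w\in S}|\Gamma\setminus\sigma(N(w)\setminus S)|\le3L'n_0 .
\]
For fixed $S,\Gamma,\sigma$, the variable $X$ is a sum of independent indicators, one for each pair in $S\times\Gamma$. By convexity, $\E X\ge n_0|\Gamma|(1-p)^{n/|\Gamma|}\ge d^{0.95}n_0$. The Chernoff bound gives $\Pr[X\le3L'n_0]\le e^{-d^{0.05}n/8}$. There are at most $2^k(2k)^n$ choices of $S,\Gamma,\sigma$, and $k\le d$, so the union bound is $o(1)$. \qed

\section{The comparison: Proof of Theorem~\ref{thm:lsi}}\label{app:comp}

We work in the full instance. The letter $M$ denotes quantities of the form $e^{O(d^{0.1}\ell)}$, which may change from line to line. The single-site dynamics inside a block need not be ergodic, because leaves can be frozen. We therefore use the moves in a larger region.

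For a block $B$, let $K^\circ$ consist of the vertices within distance $\ell$ of $B$, together with all core components that meet this set or are adjacent to it. Let $K=K_B=K^\circ\cup N(K^\circ)$, and call $K\setminus K^\circ$ the \emph{rim}. The rim lies in $U$. By (B2) and (B4), both $K$ and $K\cup N(K)$ have diameter $O(\ell)$ and at most one cycle. So all paths and cycles in $K$ have length $O(\ell)$. Deleting a rim vertex leaves $K$ connected, so each rim vertex has at most two neighbors in $K$.

Fix the colors outside $K$. A rim vertex is \emph{tight} if these leave it fewer than $L-1$ colors. Tight vertices are bad. Let $Z_1$ be the $3$-closure of the tight vertices in $K$. We call $B$ \emph{obstructed} if $Z_1$ meets $B$. All of this is determined by the colors outside $K$.

\subsection{Relaxation near a block}

\begin{lemma}\label{lem:relax}
Condition on the colors outside $K$ and on the colors of $Z_1$. Then $\Var(f)\le M\,\D_{K\setminus Z_1}(f)$ for every $f$.
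\end{lemma}

\begin{proof}
By tensorization it suffices to treat one component of $K\setminus Z_1$. Its vertices in $K^\circ$ have at least $k-2$ colors. Its rim vertices have at least $L-3$ colors and degree at most two. Let $Z$ be the $3$-closure of $H$ in the component, and call the other vertices light. Lemma~\ref{lem:marg} applies to every subtree.

We split the component into \emph{pieces}. The first piece consists of the cycle (or of any one vertex if there is no cycle), together with the components of $Z$ that meet it or are adjacent to it. What remains is a family of trees, each attached to this piece by a single edge at a light root. In each tree, the next piece consists of the root and the components of $Z$ adjacent to it. We continue recursively.

Consider a piece $Y$ with the trees hanging from it, where the root of $Y$ may have lost one color to the piece above. Put $q=(1-2\eta)^{\deg(Y)}$. In each hanging tree the root has marginals at most $\eta$. This has two consequences. First, every proper list coloring $\xi$ of $Y$ has probability at least $qk^{-|Y|}$. Second, let $\xi,\xi'$ differ at one vertex, and let $\mathcal A$ be the event that the colors of the trees are compatible with both. Then $\mathcal A$ has probability at least $q$ given either of them, and the trees have the same law given $(\xi,\mathcal A)$ as given $(\xi',\mathcal A)$. Writing $\nabla$ for the move from $\xi$ to $\xi'$, we get
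\begin{align*}
(\E[f\mid\xi]-\E[f\mid\xi'])^2&\le\frac3q\Var(f\mid\xi)+\frac3q\Var(f\mid\xi')+3\,\E[(\nabla f)^2\mid\xi,\mathcal A]\\
&\le6k^{|Y|}q^{-2}\bigl(\E\,\Var(f\mid\sigma_Y)+\D_Y(f)\bigr).
\end{align*}

The graph on $Y$ is $2$-degenerate and its lists have at least four colors, so its colorings are connected by single-site moves. (Delete a vertex of degree at most two, use induction, and recolor that vertex whenever a neighbor needs its color.) Any two colorings are thus joined by at most $k^{|Y|}$ moves. It follows that
\[
\Var(f)\le7k^{3|Y|}q^{-2}\bigl(\E\,\Var(f\mid\sigma_Y)+\D_Y(f)\bigr).
\]

Given $\sigma_Y$ the trees are independent, and we apply the same bound inside each of them. By induction, the constant in the lemma is at most the largest product of the factors $7k^{3|Y|}q^{-2}$ along a descending chain of pieces. Let $S$ be the union of such a chain. It is connected. Its light vertices lie on the cycle or on a single path, so there are $O(\ell)$ of them. By \eqref{eq:seeds}, $|S|\le O(\ell)+\frac32h(S)$. Then (B1) gives $|S|=O(\ell)$ and $\deg(S)=O(d\ell)$. The product is at most $\exp(O(\ell\log d+\eta d\ell))=M$.
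\end{proof}

\begin{lemma}\label{lem:sumvar}
For every $f$, \ $\sum_B\E\,\Var_B(f)\le M\bigl(\D_V(f)+n^{-8}\Var(f)\bigr)$.
\end{lemma}

\begin{proof}
We may assume $\E f=0$. If $B$ is not obstructed, then $B\subseteq K\setminus Z_1$. So Lemma~\ref{lem:relax} gives
\[
\E\,\Var_B(f)\le M\,\D_{K_B}(f)+\E\bigl[f^2\one\{B\text{ is obstructed}\}\bigr].
\]
By (B2), each vertex lies in at most $M$ of the sets $K_B$. Theorem~\ref{thm:unif} for $|f|$ and $\mathcal S_*$ gives $\E[R_*f^2]\le\D_V(f)+n^{-8}\E f^2$. It remains to show that at most $MR_*$ blocks are obstructed.

Let $x\in Z_1\cap B$. From each vertex of $Z_1$ that is not tight, draw arrows to three neighbors that entered $Z_1$ earlier. Let $S_B$ be the set reachable from $x$. It spans at most $|S_B|$ edges, so at least $2/3$ of its vertices are tight. No vertex within distance $\ell$ of $x$ is tight. By the same edge count, the set reachable in at most $j$ steps at least triples when $j$ increases by one, as long as $j\le\ell$. Hence $|S_B|\ge3^\ell\ge\log n$. Also, $S_B$ has a spanning tree of maximum degree four, and $K\cup N(K)$ has at most one cycle. So every vertex has at most five neighbors in $S_B$.

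By (B2), we can select a $1/M$ fraction of the obstructed blocks whose sets $K_B$ are pairwise at distance at least three. The union of their sets $S_B$ belongs to $\mathcal S_*$. Its tight vertices form a set $T$ of bad vertices with $\spn(T)\le\frac32|T|$. This set is thin by \eqref{eq:few} and the bound of five neighbors. So $R_*\ge|T|$, which is at least the number of selected blocks.
\end{proof}

\subsection{From outer functions to all functions}

We may assume $f\ge0$. Let $g=\sqrt{\E[f^2\mid\sigma_0]}$. The blocks are independent given $\sigma_0$. By \eqref{eq:E3} and Theorem~\ref{thm:outer},
\begin{equation}\label{eq:two}
\Ent(f^2)=\E\,\Ent(f^2\mid\sigma_0)+\Ent(g^2)\le M\sum_B\E\,\Var_B(f)+M\,\D_{V_0}(g).
\end{equation}

To bound $\D_{V_0}(g)$, consider two values $\xi,\xi'$ of $\sigma_0$ that are joined by a move changing the color of $v$ from $a$ to $c$. If $v$ has no neighbor in a block, the blocks have the same law given $\xi$ and $\xi'$. The triangle inequality in $L^2$ then gives $(g(\xi)-g(\xi'))^2\le\E[(\nabla_{v,c}f)^2\mid\xi]$.

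Otherwise $v$ has exactly one such neighbor $u$, in a block $B$. Let $\mathcal A=\{\sigma_u\notin\{a,c\}\}$. The blocks have the same law given $(\xi,\mathcal A)$ and $(\xi',\mathcal A)$. The pair $\{\xi,\xi'\}$ has weight $\Pr[\xi,\mathcal A]=\Pr[\xi',\mathcal A]$ in the Dirichlet form. Let $g_{\mathcal A}(\xi)=\sqrt{\E[f^2\mid\xi,\mathcal A]}$. As before,
\[
(g_{\mathcal A}(\xi)-g_{\mathcal A}(\xi'))^2\le\E[(\nabla_{v,c}f)^2\mid\xi,\mathcal A].
\]
Given $\xi$, the function $\E_Bf$ is independent of $\mathcal A$, so conditioning on $\mathcal A$ does not change its $L^2$ norm. Comparing $f$ with $\E_Bf$ in both norms gives
\[
(g(\xi)-g_{\mathcal A}(\xi))^2\le\frac{4\,\E[\Var_B(f)\mid\xi]}{\Pr[\mathcal A\mid\xi]},
\]
and the same holds for $\xi'$. Combine these three bounds, multiply by the weight, and sum over the pairs. For given $\xi$ and $B$ there are at most $2dkb$ choices of $\xi'$. Hence
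\[
\D_{V_0}(g)\le3\,\D_{V_0}(f)+24\,dkb\sum_B\E\,\Var_B(f).
\]

With \eqref{eq:two} and Lemma~\ref{lem:sumvar}, this gives $\Ent(f^2)\le M\,\D_V(f)+Mn^{-8}\Var(f)$. By \eqref{eq:E2} the last term is at most $\frac12\Ent(f^2)$. Moving it to the left proves Theorem~\ref{thm:lsi}. \qed

\end{document}
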